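# Almost Half the Horizon: Extremal Gaps in Exactly Calibrated Forecast Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust value of exactly calibrated binary forecasts can fall when outcome sequences are relaxed to conditional means. Somu found a loss of two correct classifications with three experts and five days. We study the largest loss $G_n(T)$ with $n$ experts and $T$ days. For all $n\ge3$ and $T\ge5$ we prove, with absolute constants,

$$G_n(T)=\frac T2-\Theta\Big(1+\frac{\log T}{n\log n}\Big).$$

When the number of experts is unrestricted, the largest loss is exactly $\lfloor (T-1)/2\rfloor$ for every $T\ge5$. Attaining it takes $(2+o(1))\log T/\log\log T$ experts at odd horizons, and asymptotically half as many at even horizons. For every fixed finite-action payoff and $n\ge3$, we find the largest loss up to $O(\log T)$. Finally, with three experts and any fixed $\eta>0$, it is NP-hard to distinguish a finite classification value of $T$ from one of at most $T/2+T^\eta$.

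## 1 Calibrated sequences and their relaxation

Suppose that $n$ experts forecast binary outcomes on $T$ days, and that expert $i$ reports $p_{it}\in[0,1]$ on day $t$. A *bin* is the nonempty set of all days on which one expert makes one particular report. A vector $q\in[0,1]^T$ is *calibrated* if its average over each bin equals that bin's report. An *instance* is an array of reports admitting at least one calibrated binary sequence.

The *profile* of day $t$ is $s_t=(p_{1t},\dots,p_{nt})$. Given a finite action set and a payoff $u(a,y)$, a rule $x$ chooses a mixed action for each profile and earns

$$F(x,q)=\sum_t\mathbb E_{a\sim x(s_t)}\big[(1-q_t)u(a,0)+q_tu(a,1)\big].$$

We compare

$$V_{\rm fin}=\max_x\min_{\substack{y\in\{0,1\}^T\\ \text{calibrated}}}F(x,y),\qquad V_{\rm mean}=\max_x\min_{\substack{q\in[0,1]^T\\ \text{calibrated}}}F(x,q).$$

Outside Section 5, the payoff is correct classification, $u(a,y)=\mathbf 1\{a=y\}$. Let $G_n(T)$ be the maximum of $V_{\rm fin}-V_{\rm mean}$ over instances with $n$ experts and $T$ days. Logarithms have base two.

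Guo, Li, and Mu [2] introduced the finite benchmark and identified it with the relaxed one. Somu [1] separated them. In our notation, that paper proves $G_n(5)=2$ for $n\ge3$, and $G_n(T)=0$ if $n\le2$ or $T\le4$. It also shows that replicating a fixed instance leaves the gap bounded. Disjoint copies of an example do not simply add their gaps, because bins with equal reports merge. Our main theorem covers every pair $(n,T)$ for which a gap is possible.

**Theorem 1.** *Let $T\ge5$. Under exact calibration and correct-classification payoff, the following hold.*

*(a) For every $n\ge3$,*

$$\frac{\log T}{n\log(36n)}\le\frac T2-G_n(T)\le1+\frac12\log T.$$

*(b) For every $n\ge65$,*

$$\frac T2-G_n(T)\le1+\frac{\log T}{n\log(n/64)}.$$

*(c) $\max_nG_n(T)=\lfloor(T-1)/2\rfloor$. As $T\to\infty$, the least maximizing $n$ is $(2+o(1))\log T/\log\log T$ for odd $T$, and $(1+o(1))\log T/\log\log T$ for even $T$.*

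*In particular, $T/2-G_n(T)=\Theta(1+\log T/(n\log n))$ uniformly over $n\ge3$ and $T\ge5$.*

Sections 2–4 prove the theorem. The constructions share one certificate. Call $(n,T,L)$ *attainable* if some instance with $n$ experts and $T$ days has exactly one calibrated binary sequence, and also has a calibrated $q$ with $\sum_t|2q_t-1|\le L$.

A unique binary sequence is constant on each profile, since exchanging two outcomes within a profile preserves calibration. A rule can therefore predict it perfectly. Against $q$, no rule earns more than $\max(q_t,1-q_t)$ on day $t$. Such an instance has

$$V_{\rm fin}=T,\qquad V_{\rm mean}\le\frac{T+L}2,\qquad\text{and hence}\qquad \frac T2-G_n(T)\le\frac L2.\tag{1}$$

Duplicating an expert preserves attainability. Appending a day on which everyone reports 1 turns $(n,T,L)$ into $(n,T+1,L+1)$. We call this *padding*.

To check uniqueness of a calibrated binary sequence $y$, give day $t$ the sign $\sigma_t=2y_t-1$, and write $\sigma(W)=\sum_{t\in W}\sigma_t$. Days are called positive or negative according to their signs. Flipping the outcomes on $W$ preserves calibration exactly when

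$$\sigma(W\cap B)=0\quad\text{for every bin }B.\tag{2}$$

## 2 A three-expert obstruction at every horizon

Fix $h\ge1$ and positive integers $a_0,\dots,a_h$ and $c_0,\dots,c_h$ such that

$$a_0=a_1=c_0=1,\quad c_1=2,\quad c_j\le c_{j+1}\le2c_j,\quad\text{the ratios }a_j/c_j\text{ are distinct}.\tag{3}$$

In Table 1, the label $j$ stands for the report $a_j/(a_j+c_j)$.

| Range | Expert 1 | Expert 2 | Expert 3 | Number of days | Outcome |
|---|---|---|---|---|---|
| $0\le j\le h$ | $j$ | $j$ | $j$ | $a_j$ | 1 |
| $0\le j<h$ | $j$ | $j$ | $j+1$ | $2c_j-c_{j+1}$ | 0 |
| $0\le j<h$ | $j$ | $h$ | $j+1$ | $c_{j+1}-c_j$ | 0 |
| $0\le j<h$ | $h$ | $j$ | $j+1$ | $c_{j+1}-c_j$ | 0 |
| | $h$ | $h$ | $0$ | $1$ | 0 |

Table 1: A chain of bins. The case $h=1$ is the five-day example of [1].

**Lemma 2.** *Under (3), the outcomes in Table 1 form the only calibrated binary sequence. If $\theta\in[0,1]$ and $\theta c_j\le a_j$ for all $j$, there is a calibrated $q$ with*

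$$\sum_t|q_t-\theta|=\sum_{j=0}^h|(1-\theta)a_j-\theta c_j|.\tag{4}$$

*Proof.* Bin $j$ of each expert has $a_j$ positive days. We check that it has $c_j$ negative days. For experts 1 and 2, the count is $(2c_j-c_{j+1})+(c_{j+1}-c_j)=c_j$ when $j<h$, and $1+\sum_{j<h}(c_{j+1}-c_j)=c_h$ in bin $h$. For expert 3, it is 1 in bin 0 and $(2c_j-c_{j+1})+2(c_{j+1}-c_j)=c_{j+1}$ in bin $j+1$. The listed outcomes are therefore calibrated.

Let $W$ satisfy (2). If $W$ contains the day $(0,0,0)$, then bin 0 of experts 1 and 2 forces it to contain both $(0,h,1)$ and $(h,0,1)$. These two negative days lie in bin 1 of expert 3, which has only one positive day. This contradicts (2), so $W$ omits $(0,0,0)$.

Now suppose that $j<h$ and $W$ has no day $(j,j,j)$. Then $W$ misses bin $j$ of experts 1 and 2 entirely. Those two bins cover the negative days in bin $j+1$ of expert 3, so $W$ has no day $(j+1,j+1,j+1)$. By induction $W$ has no positive day, and (2) makes it empty.

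Finally, set $q_t=\theta$ on negative days and $q_t=1-\theta c_j/a_j$ on days $(j,j,j)$. Each bin $j$ has total $a_j$, and (4) follows by summation. $\square$

**Theorem 3 (Three experts).** *For every $T\ge5$, the triple $(3,T,L)$ is attainable for some $L\le2+\log T$.*

*Proof.* Take $1=c_0<c_1<\dots<c_h$ with $c_{j+1}\le2c_j$. Set $a_0=1$ and $a_j=c_j-1$ for $j\ge1$. These choices satisfy (3). Lemma 2 with $\theta=1/2$ shows that $(3,T,h)$ is attainable for

$$T=2+\sum_{j=1}^h(2c_j-1).$$

Start from $c_j=j+1$, and repeatedly add one to the last $c_j$ satisfying $c_j<2c_{j-1}$. If $j<h$, then $c_{j+1}=2c_j\ge c_j+2$ before the step, so the sequence remains admissible. The process ends at $c_j=2^j$. It visits every horizon with

$$(h+1)^2+1\le T\le2^{h+2}-h-2,\qquad T\equiv h\pmod2.\tag{5}$$

Given $T\ge17$, choose the least $h\ge3$ with $T\le2^{h+2}-h-1$. Then $T\ge\max\{2^h,(h+1)^2+1\}$. This is immediate for $h=3$ and follows from $T>2^{h+1}-h$ for $h\ge4$. Either $T$ or $T-1$ satisfies (5), so at most one padded day gives $L\le h+1\le1+\log T$.

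For smaller horizons, (5) supplies $(T,L)=(5,1),(10,2),(12,2)$. Pad these up to $T=9,11,16$, respectively. In each case $L\le2+\log T$. $\square$

For example, $c_j=2^j$ and $h=8$ give $1014$ days with $V_{\rm fin}=1014$ and $V_{\rm mean}=511$. The latter value is achieved by always predicting zero.

## 3 Why the gap cannot be larger

An expert with many bins already gives the relaxed problem an advantage over guessing. If all experts have few bins, the relaxation can be rounded accurately. We combine these two facts.

**Proposition 4.** *If some expert has $m$ bins, then $V_{\rm mean}\ge(T+m-1)/2$. Moreover, every instance satisfies $V_{\rm fin}-V_{\rm mean}\le\lfloor(T-1)/2\rfloor$.*

*Proof.* Let $b_B$ be the integer total required in bin $B$ of that expert. Predicting the majority outcome in each of these bins earns

$$\sum_B\max(b_B,|B|-b_B)=\frac T2+\frac12\sum_B\big|2b_B-|B|\big|$$

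against every calibrated vector. Each absolute value is an integer and vanishes only for the report $1/2$. This proves the first claim.

If some expert has at least two bins, the displayed payoff is an integer exceeding $T/2$. The gap is then at most $T-\lfloor T/2\rfloor-1=\lfloor(T-1)/2\rfloor$. Otherwise there is a single profile with a fixed total, and the gap is zero. $\square$

The rounding step below is the proximity argument of Cook, Gerards, Schrijver, and Tardos [3].

**Theorem 5 (Necessary loss).** *For any instance with $n\ge3$ experts, put $\delta=T/2-(V_{\rm fin}-V_{\rm mean})$. Then $T\le(36n)^{n\delta}$.*

*Proof.* Let $m$ be the largest number of bins of an expert, and put $R=n(m-1)$. We first show that

$$V_{\rm fin}-V_{\rm mean}\le\tfrac13(36n)^{R/2}.\tag{6}$$

The gap is zero when $m=1$, so assume $R\ge n\ge3$.

Let $S$ be the set of profiles, $N_s$ their multiplicities, and $A$ the bin–profile incidence matrix. Summation within profiles maps calibrated vectors onto

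$$P=\{k\in\mathbb R^S:Ak=b,\ 0\le k\le N\},$$

and maps the binary ones onto the integer points of $P$. For each rule, the payoff depends only on $k$ and is 1-Lipschitz in the $\ell_1$ norm.

The rows belonging to any one expert sum to the all-ones vector, so $A$ has rank at most $R+1$. Each column contains $n$ ones. By Hadamard's inequality, every minor has absolute value at most $n^{(R+1)/2}$.

A *circuit* is a nonzero kernel vector with minimal support. By Cramer's rule, it can be scaled to an integer vector with at most $R+2$ nonzero entries, each a minor up to sign. We use this scaling.

Fix $k^*\in P$ and an integer point $k^0\in P$. There is a decomposition

$$k^*-k^0=\sum_j\lambda_jw_j,\qquad\lambda_j\ge0,$$

into at most $|S|$ circuits whose nonzero entries agree in sign with $k^*-k^0$. To obtain it, choose a sign-compatible nonzero kernel vector of minimal support, which is a circuit. Subtract a multiple of it until a coordinate vanishes, and repeat.

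The integer vector $k=k^0+\sum_j\lfloor\lambda_j\rfloor w_j$ satisfies $Ak=b$ and lies coordinatewise between $k^0$ and $k^*$. Thus $k\in P$. Since $|S|\le m^n\le2^R$, and $(R+2)\sqrt R\le3^{R-1}$ for $R\ge3$,

$$\|k-k^*\|_1\le2^R(R+2)n^{(R+1)/2}\le\tfrac13(36n)^{R/2}.$$

Applying this to a worst point $k^*$ for each rule proves (6).

Proposition 4 and $V_{\rm fin}\le T$ give $\delta\ge(m-1)/2$, so $R/2\le n\delta$. Also $(36n)^{n\delta}\ge e^{6\delta}\ge6\delta$. Therefore

$$T=2\delta+2(V_{\rm fin}-V_{\rm mean})\le\tfrac13(36n)^{n\delta}+\tfrac23(36n)^{n\delta}.\qquad\square$$

## 4 Many experts attain the largest gap

We now match Theorem 5 up to the constant multiplying $n$ in its base. It is convenient to arrange the signs first and assign reports afterward.

A *design of width $L$* consists of a set $D$ of signed days with $\sigma(D)=0$, together with several families of subsets of $D$ called *cells*. Each family has at most $L$ cells. Within a family, the cells are nonempty, disjoint, and of distinct sizes. Every cell has sign sum zero.

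A set $W\subseteq D$ is *balanced* if $\sigma(W\cap C)=0$ for every cell $C$. Complements of balanced sets are balanced. The design is *rigid* if only $\varnothing$ and $D$ are balanced.

**Lemma 6 (From designs to forecasts).** *Suppose a rigid design of width $L\ge1$ has $U$ days and $n$ families. Assume that some family has exactly one cell, and that two positive days lie in exactly the same cells. Then $(n,U+L-2,L)$ is attainable.*

*Proof.* Call the two days $t_0,t_1$. Complete each family to a partition of $D$ by adding its remainder, if nonempty. The remainder also has sign sum zero. Delete $t_0$ and introduce $L-1$ new positive days, called markers.

In each nonempty family, select the cell containing $t_1$ if there is one, and select any cell otherwise. Add a different marker to every unselected cell of that family. The markers unused by a family, if any, form an additional part of its partition.

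Each partition defines an expert, who reports the frequency of positive days in each part. The reports are as follows:

- The part containing $t_1$ has a report below $1/2$.
- At most one other part has no marker, and its report is $1/2$.
- A marked cell of original size $2c$ has report $(c+1)/(2c+1)\in(1/2,1)$.
- The part formed by unused markers has report 1.

These reports are distinct, so the parts are exactly the bins.

Let $W$ satisfy (2). The expert coming from the one-cell family reports 1 on all markers, so $W$ contains none of them. Hence $W$ is a balanced subset of $D$ omitting $t_0$. Rigidity gives $W=\varnothing$.

Set $q_t=1$ on markers, $q_{t_1}=0$, and $q_t=1/2$ elsewhere. If the part containing $t_1$ originally had size $2c$, its number of positive days and its $q$-total are now both $c-1$. The other parts are calibrated by the list above. Finally, $\sum_t|2q_t-1|=L$. $\square$

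The next lemma supplies large rigid designs. Its method, a recurrence obtained by altering parity functions on subcubes, comes from Håstad [4] and Alon and Vu [5]. We prove the version we need, with an integral normalization and control of consecutive sizes.

**Lemma 7.** *For each $d\ge4$, there are $d-2$ subsets of $X_d=\{0,\dots,d-1\}$, called tests, a further subset $Q$, and a vector $v\in\mathbb Z^{X_d}$ with the following properties. The real vectors summing to zero on $X_d$ and on every test are exactly the multiples of $v$, and $\sum_{x\in Q}v_x=1$. The numbers $H_d=\|v\|_1$ satisfy*

$$H_4=4,\qquad H_{d+1}\le dH_d,\qquad H_d\ge4(d/32)^{d/2}.\tag{7}$$

*Proof.* Identify an integer with the set of positions of its binary ones. Then $X_d$ is closed under taking subsets, and numerical order extends inclusion. Define

$$\psi_\beta(x)=(-1)^{|\beta|}\mathbf 1\{\beta\subseteq x\},\qquad \chi_\alpha(x)=(-1)^{|\alpha\cap x|}=\sum_{\beta\subseteq\alpha}2^{|\beta|}\psi_\beta(x).$$

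For a real vector $v$, put $\nu(\beta)=\sum_xv_x\psi_\beta(x)$. By Möbius inversion this change of coordinates is invertible, with

$$v_x=(-1)^{|x|}\sum_{\beta\in X_d,\ \beta\supseteq x}\nu(\beta).\tag{8}$$

The total sum vanishes exactly when $\nu(\varnothing)=0$. For each singleton $\{i\}\in X_d$, take the test $\{x:i\in x\}$, which imposes $\nu(\{i\})=0$.

List the members of $X_d$ with at least two elements in numerical order, beginning with $\{0,1\}$. For consecutive members $\alpha,\alpha'$, put $\gamma=\alpha\cap\alpha'$. Numerically, either $\alpha'=\alpha+1$ is not a power of two, or $(\alpha,\alpha')=(2^j-1,2^j+1)$. In both cases $\gamma\ne\varnothing$ and $|\alpha'\setminus\gamma|=1$. Take the test $\{x:f(x)=1\}$, where

$$f(x)=\begin{cases}\chi_\alpha(x),&\gamma\not\subseteq x,\\-\chi_{\alpha'}(x),&\gamma\subseteq x.\end{cases}$$

There is now one test for each member of $X_d$ except $\varnothing$ and $\{0,1\}$.

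Expanding $f$ gives

$$f=\sum_{\beta\subseteq\alpha}2^{|\beta|}\psi_\beta-\sum_{\gamma\subseteq\beta\subseteq\alpha}2^{|\beta|-|\gamma|}\psi_\beta-\psi_\gamma-2\psi_{\alpha'}=\sum_{\beta\subseteq\alpha}\kappa_\beta\psi_\beta-2\psi_{\alpha'},$$

with

$$\kappa_\beta=\begin{cases}2^{|\beta|},&\gamma\not\subseteq\beta,\\2^{|\beta|}-2^{|\beta|-|\gamma|},&\gamma\subsetneq\beta,\\2^{|\beta|}-2,&\beta=\gamma.\end{cases}$$

For nonempty $\beta$, the coefficient $\kappa_\beta$ is an even integer in $[0,2^{|\beta|}]$. Also $\kappa_\alpha\ge2^{|\alpha|-1}$. Given total sum zero, the test is equivalent to $\sum_xv_xf(x)=0$, that is,

$$\nu(\alpha')=\sum_{\varnothing\ne\beta\subseteq\alpha}\frac{\kappa_\beta}2\,\nu(\beta).\tag{9}$$

The solutions are therefore parametrized by $\nu(\{0,1\})$, which is the sum of $v$ over $Q=\{x:\{0,1\}\subseteq x\}$. Set this parameter to 1. Every $\nu(\beta)$ is then a nonnegative integer that does not depend on $d$. By (8), $v$ is integral and

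$$H_d=\sum_{\beta\in X_d}2^{|\beta|}\nu(\beta).$$

In particular, $H_4=4$. The set $\alpha'$ added in passing from $X_d$ to $X_{d+1}$ has $2^{|\alpha'|}\le d+1$. It also has $\nu(\alpha')\le H_d/2$, either by (9) or because it is a singleton. Hence $H_{d+1}\le(d+3)H_d/2\le dH_d$.

For the lower bound, (9) gives $\nu(\alpha')\ge2^{|\alpha|-2}\nu(\alpha)$. Keeping only the term of $H_d$ for the last member of the list yields

$$H_d\ge4\prod_{\alpha\in X_d,\ |\alpha|\ge2}2^{|\alpha|-2}\ge4\cdot2^{\sum_{x\in X_d}(|x|-2)}.$$

Bit $j$ equals one in at least $(d-2^j)/2$ members of $X_d$. Write $\lceil\log d\rceil=\log d+\tau$, where $0\le\tau<1$, and sum over $0\le j<\lceil\log d\rceil$. Since $2^\tau\le1+\tau$,

$$\sum_{x\in X_d}|x|\ge\frac d2(\log d+\tau-2^\tau)\ge\frac d2(\log d-1).$$

This proves (7). $\square$

We next chain these vectors while reusing the same families.

**Lemma 8.** *Let $d>32$ and $g=H_d/2$. For $1\le\ell\le L$ and $4\le d'\le d$, there is a rigid design of width $L$ with $d+1$ families and exactly*

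$$H_{d'}(1+g+\dots+g^{\ell-1})\tag{10}$$

*days.*

*Proof.* For a positive integer $r$, form a block $E(d,r)$ with $r|v_x|$ days of type $x$, each having the sign of $v_x$. It has $rH_d$ days and sign sum zero. Each test splits it into two sides of sign sum zero. Keep a side containing at least half of the block. The days with types in $Q$ have sign sum $r$; call this set the *input* of the block.

Suppose a subset of the block has sign sum zero overall and on every kept side. By Lemma 7, its signed type counts equal $\tau v$, where the integer $\tau\in[0,r]$ is its sign sum on the input. The subset is empty if $\tau=0$ and is the whole block if $\tau=r$.

Take disjoint blocks $E_1=E(d',1)$ and $E_{j+1}=E(d,|E_j|/2)$ for $j<\ell$. Then $|E_{j+1}|=g|E_j|$, which gives (10). By (7), $g>2$. Use the following families.

1. One family consists of the blocks themselves.
2. For each $i\le d-2$, one family consists of the kept sides of the $i$th test in all blocks having such a test. Their sizes increase strictly because $g>2$.
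3. For $j<\ell$, form a link cell from all negative days of $E_j$ and the input of $E_{j+1}$. Its sign sum is zero, and its size is a fixed multiple of $|E_j|$. The links with odd $j$ form one family, and those with even $j$ form another.

These $d+1$ families define a design of width $L$.

A balanced set $W$ meets $E_1$ in either $\varnothing$ or $E_1$. After complementing if necessary, assume it misses $E_1$. Whenever $W$ misses $E_j$, the link forces its sign sum on the next input to vanish, so it also misses $E_{j+1}$. Thus $W$ is empty. $\square$

**Theorem 9 (Many experts).** *Let $n\ge65$ and $L\ge1$ be integers. If $T\equiv L\pmod2$ and $5\le T\le(n/64)^{nL/2}$, then $(n,T,L)$ is attainable.*

*Proof.* If $T\le L+4$, pad the five-day example and duplicate experts. Otherwise $U=T-L+2$ is even and at least 8. We construct a design of exactly this size.

Put $d=n-2\lceil\log n\rceil-3\ge48$ and $\lambda=\log n\ge6$. The function $z\log(z/32)$ is convex, with derivative at most $\lambda-3$ at $z=n$. Since $(2\lambda+5)(\lambda-3)\le2^\lambda$ for $\lambda\ge6$,

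$$d\log\frac d{32}\ge n\log\frac n{32}-(2\lambda+5)(\lambda-3)\ge n\log\frac n{64}.$$

Hence $g=H_d/2$ satisfies $g^L\ge T$.

List the sizes (10) in lexicographic order of $(\ell,d')$. The first is 4 and the last is at least $2g^L\ge U$. For fixed $\ell$, successive sizes have ratio at most $d$ by (7). From $(\ell,d)$ to $(\ell+1,4)$, the ratio is at most $2(1+g)/g\le3$. Lemma 8 therefore provides a rigid design whose size $U_0$ satisfies

$$U_0\le U-4\le dU_0.$$

Any rigid design $D$ can be enlarged by $2s$ days, for $1\le s\le|D|/2$, using two new families. Add a set $Y^+$ of $s$ positive days and a set $Y^-$ of $s$ negative days. Choose a set $Y$ of $s$ old positive days. The new families have one cell each, namely $Y^+\cup Y^-$ and $Y\cup Y^-$. Up to complementation, a balanced set misses $D$. It then misses $Y^-$ and consequently $Y^+$. So the enlarged design is rigid.

At most $\lceil\log d\rceil$ enlargements reach size $U-4$. Make one more with $s=2$. The result has $U$ days, a one-cell family, and two positive days lying in the same cells. Its number of families is at most

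$$d+1+2\lceil\log d\rceil+2\le n.$$

Apply Lemma 6 and duplicate experts as needed. $\square$

*Proof of Theorem 1.* Part (a) follows from Theorems 3 and 5 and equation (1).

For (b), apply Theorem 9 with the least integer $L\equiv T\pmod2$ satisfying $L\ge2\log T/(n\log(n/64))$. It exceeds the right side by less than two.

For (c), set $L=1$ for odd $T$ and $L=2$ for even $T$. Then $(T-L)/2=\lfloor(T-1)/2\rfloor$, which bounds the gap by Proposition 4. By Theorem 9, equality holds whenever $n\ge65$ and $T\le(n/64)^{nL/2}$. Conversely, equality requires $n\ge3$ by [1, Theorem 3], and then $T\le(36n)^{nL/2}$ by Theorem 5. The least such $n$ thus satisfies $n\log n=(2/L+o(1))\log T$, giving the stated asymptotics.

For the uniform order, combine the lower bound in (a) with $T/2-G_n(T)\ge1/2$. The matching upper bound comes from (a) when $n\le128$ and from (b) when $n>128$. $\square$

## 5 The obstruction extends to every payoff

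For a payoff $u$ on a finite action set, define

$$\varphi(\theta)=\max_a\big[(1-\theta)u(a,0)+\theta u(a,1)\big],\qquad C=\max_a|u(a,1)-u(a,0)|.$$

The function $\varphi$ is $C$-Lipschitz. The largest daily value of perfect information, over all priors, is

$$\Gamma(u)=\max_{0\le\theta\le1}\big[(1-\theta)\varphi(0)+\theta\varphi(1)-\varphi(\theta)\big].$$

Write $G_n(T;u)$ for the largest gap under $u$. It is zero for $n\le2$ [1, Theorem 3].

**Theorem 10.** *For every finite-action payoff, every $n\ge3$, and every $T\ge5$,*

$$\Gamma(u)T-O(C\log T)\le G_n(T;u)\le\Gamma(u)T,$$

*with an absolute implied constant.*

*Proof.* All calibrated vectors of an instance have the same total $K$. A constant action guarantees $T\varphi(K/T)$, while $V_{\rm fin}\le(T-K)\varphi(0)+K\varphi(1)$. This gives the upper bound.

Let $\theta$ attain $\Gamma(u)$. It suffices to find a three-expert instance with a unique binary sequence and a calibrated $q$ for which

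$$\Delta=\sum_t|q_t-\theta|=O(\log T).$$

Indeed, uniqueness gives $V_{\rm fin}=(T-K)\varphi(0)+K\varphi(1)$. We also have $|K-\theta T|\le\Delta$ and $V_{\rm mean}\le\sum_t\varphi(q_t)\le T\varphi(\theta)+C\Delta$. The gap is then at least $\Gamma(u)T-2C\Delta$.

By exchanging the outcomes, assume $\theta\le1/2$, and put $\lambda=\theta/(1-\theta)\le1$. For an integer $M\ge2$, set

$$h=\lceil\log M\rceil,\qquad c_j=\lceil M/2^{h-j}\rceil.$$

Then $c_0=1$, $c_1=2$, and $\frac32c_j\le c_{j+1}\le2c_j$. Take $a_0=a_1=1$. For $j\ge2$, choose one of the three integers

$$a_j\in[\lambda c_j+6,\ \lambda c_j+9)$$

so that $a_j/c_j\notin\{1,1/2\}$. These ratios decrease strictly for $j\ge2$, because $9/c_{j+1}\le6/c_j$. Thus (3) holds, and $\theta c_j\le a_j$ for all $j$. Since $|a_j-\lambda c_j|\le9$, the sum in (4) is at most $9(h+1)$.

We have $|\sum_jc_j-2M|\le h+1$. The horizon $T_0=\sum_j(a_j+c_j)$ therefore satisfies $|T_0-2(1+\lambda)M|\le11(h+1)$. For $T$ above an absolute constant, choose

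$$M=\Big\lfloor\frac{T-11(\log T+2)}{2(1+\lambda)}\Big\rfloor.$$

Then $0\le T-T_0=O(\log T)$, and padding completes the construction. For bounded $T$, the instance with all reports equal to 1 suffices. $\square$

## 6 Closing the gap is NP-hard

We return to correct classification. The relaxed value can be computed by linear programming [2, Theorem 1], and one might hope to tighten that program. The same chain shows the limits of doing so efficiently.

**Theorem 11.** *Fix $0<\eta<1$. Given a three-expert instance, listed day by day together with a calibrated binary sequence, it is NP-hard to distinguish $V_{\rm fin}=T$ from $V_{\rm fin}\le T/2+T^\eta$.*

*Proof.* We reduce from three-dimensional matching, which is NP-complete [6]. The input has three classes of $r$ elements and a set of triples, each with one element from every class. The question is whether some of the triples cover every element exactly once. We may assume that $r$ is large and that every element occurs in a triple.

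Index experts modulo 3. Index elements by $t\in\mathbb Z_{3r}$, so that the class of $t$ is $t\bmod3$. We first specify each expert's partition of the days.

Create a negative day for each triple, a positive day $e_t^+$ and a negative day $e_t^-$ for each $t$, and $r$ spare positive days. Use these parts.

- Expert $t$ has an *element part* consisting of $e_t^+$ and the days of all triples containing $t$.
- Expert $t+1$ has the part $\{e_t^+,e_t^-\}$, and expert $t$ has the part $\{e_t^-,e_{t+1}^+\}$.
- Each expert $i$ has a part consisting of all spare days and the $r$ days $e_t^-$ with $t+2\equiv i\pmod3$.

Add a disjoint copy of Table 1 with $a_j=c_j=2^j$ and $h=\lceil(4/\eta)\log r\rceil$, treating its labels only as names of parts. Let $s^+$ and $s^-$ be its days $(0,0,0)$ and $(h,h,0)$. For expert 3, replace the parts $\{s^+,s^-\}$ and $\{e_0^-,e_1^+\}$ by $\{e_0^-,s^+\}$ and $\{s^-,e_1^+\}$.

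Each expert has $O(r+h)$ parts, all containing a negative day. Process them in turn, adding new positive markers to a part until its frequency differs from those of that expert's earlier parts. The frequency increases strictly and stays below 1, so $O((r+h)^2)$ markers suffice in total. On each marker, the other two experts report 1. Reporting the frequency of each part now gives an instance in which these parts are distinct bins.

Let $W$ satisfy (2). It contains no marker. The two-day parts force it to contain either all or none of the days $e_t^\pm,s^\pm$. If it contains none, it also contains no spare day. The induction in Lemma 2 uses only unmodified parts of the chain, and shows that $W$ contains no positive chain day. Hence $W$ is empty. If it contains all of them, each element part forces it to contain exactly one triple through that element.

Consequently, when there is no perfect matching, the binary sequence is unique and $V_{\rm fin}=T$.

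When there is a perfect matching, take $W$ to be all days except the markers and the unused triples. It satisfies (2), so two calibrated sequences agree on only $O(r^3+h^2)$ days. For large $r$ this number is at most $r^4\le T^\eta$. Any rule's payoffs against these two sequences sum to at most $T+T^\eta$, which gives the required bound on $V_{\rm fin}$.

Finally, $T=2^{h+2}+O(r^3+h^2)$ is polynomial in $r$. $\square$

Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time computable lower bound on $V_{\rm fin}$ is always within $(1/2-\varepsilon)T$ of it, for any fixed $\varepsilon>0$. The trivial lower bound $T/2$ is always within $T/2$.

## 7 Context, attribution, and scope

The closest work is Somu [1]. The question, the five-day base case, and the constant-prediction bound that Proposition 4 refines come from there. The method of Lemma 7 belongs to [4, 5]. Alon and Vu obtain growth of order $d^{(1/2+o(1))d}$ for inverses of zero–one matrices and for a coin-weighing problem closely related to rigid designs of width one. Circuit rounding comes from [3].

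Large integrality gaps are known for other constraint systems. Sullivant [7] constructs them for contingency tables. Berndt, Jansen, and Lassota [8] amplify a small fractional configuration through a geometric chain, an idea also present in Section 2. De Loera and Onn [9] represent arbitrary rational polytopes as three-way transportation polytopes. Calibration imposes further requirements: each expert's constraints must partition the days and have distinct frequencies, and a single fractional point must defeat every rule. Our contribution is to meet these requirements at every horizon $T\ge5$ and to determine their cost up to constant factors.

Wang and Yang [10] prove a $\Theta(T^{1/3})$ integrality gap for calibration distance, a problem in which the forecasts are altered. Tang and Zhang [11] prove NP-hardness for constructing a deterministic aggregate expert. Both concern objectives different from $V_{\rm fin}$.

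All results here assume exact calibration, and no proof relies on computation. The coefficients of $\log T$ in the lower bound of Theorem 1(a) and the upper bound of Theorem 1(b) have ratio tending to one as $n\to\infty$. We do not determine the optimal coefficient for a fixed number of experts, including three.
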